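# Constrained Best Arm Identification in Grouped Bandits with Many Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a grouped bandit, each arm is a collection of attributes that can be sampled separately. We determine the cost of finding the best feasible arm when there are too many attributes to sample them all. Feasibility and value may be set by any monotone rule, including quantile constraints, medians and trimmed means. We define an explicit hardness index $H$ and prove that every policy needs $\tilde\Omega(H)$ samples, even a policy designed for the given instance. One policy uses $\tilde O(H\min\{p,\sqrt H\}\ln(1/\delta))$ samples, where $p$ counts the ranks at which the rule's weights peak. The usual rules have $p\le2$, so for them the policy is instance-optimal up to logarithmic factors. For general rules, both the factor $p$ and the exponent $3/2$ are sharp.

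## I. Introduction

A marketplace sells thousands of products, and a language model is tested on thousands of tasks. A user choosing among such systems wants good overall quality and few weak components. Dharod, Sravani, Heda and Moharir [1] model this choice with $N$ arms of $M$ attributes each. An arm is feasible if all its attribute means reach a threshold, and feasible arms are ranked by their average.

They note that the learner is free to choose which attributes to sample. Their analysis, however, counts rounds in which all $M$ attributes of an arm are pulled. This paper asks what that freedom is worth.

The question matters most for large $M$. There one typically asks that most attributes pass, say 95%, and may rank arms by a median or trimmed mean. These rules are neither smooth nor concave, and gaps alone do not determine their cost.

### A. Our Contributions

We give a hardness index that depends only on the rule and on the distributions of attribute means. It is a lower bound for every monotone rule, instance by instance (Theorem 1). We give a policy that matches it for rules with few peaks (Theorem 2), and we show that the additional factor for other rules is necessary (Theorem 3).

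In particular, suppose the objective and the constraint are each a mean, a trimmed mean or an interior quantile. With infinitely many attributes, the sample complexity is then $H\ln(1/\delta)$ up to powers of $\ln H$. No density or smoothness assumption is needed.

### B. Related Work

The model of [1] is studied with a fixed budget in [2], and max-min groups are studied in [3]. Recent instance-wise results treat a single threshold question [4] and ordinary best arm identification [5].

The closest work is by Lau, Ling, Shrivastava and Scarlett [6], who seek the infinite group with the highest quantile. They prove an instance-dependent upper bound and a worst-case lower bound, and leave an instance-dependent lower bound open. Theorems 1 and 2 settle the version of their problem without tolerances, up to logarithms.

Wang et al. [7] estimate medians and trimmed means of a population of arms, and report minimax rates $\varepsilon^{-5/2}$ under local smoothness conditions. Giles and Haji-Ali [8] obtain $\tilde O(\varepsilon^{-2})$ for nested risk estimation under regularity assumptions. Lee and Valiant [9] give optimal bounds for estimating the fraction of positive coins under a separation promise. These are results for classes of distributions, whereas ours hold for each distribution.

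Our algorithm uses multilevel Monte Carlo [8], [10], selection by subsampling [11], and the LUCB scheme [12]. Lemma 1 adapts the principle that the Hellinger diameter of a channel controls its contraction [13]. Reducing an adaptive lower bound to one coin, as in Lemma 3, is an idea from [9].

## II. Problem Setting

Arm $i\in[N]$ is described by the distribution $P_i$ on $[0,1]$ of its attribute means. The learner may request a fresh attribute, whose hidden mean is drawn from $P_i$, and may sample any attribute requested so far. The cost is the number of samples. We call this the case $M=\infty$.

For finite $M$, the law $P_i$ is uniform on the $M$ means and the learner may sample any attribute. Choosing a uniform index emulates a request, so our upper bounds hold for every $M$. Rewards are 1-sub-Gaussian in the upper bounds and unit-variance Gaussian in the lower bounds.

Write $F$ for the distribution function of $P$, and $Q(u)=\inf\{x:F(x)\ge u\}$ for its quantile function. A *rule* assigns a value $V(P)\in[-\infty,\infty)$, where $-\infty$ means infeasible. Rules are not identically $-\infty$, and they are monotone: $Q\le Q'$ implies $V(P)\le V(P')$.

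A set $\mathcal A\subset[0,1]$ is a set of *anchors* for $V$ if $V(P)\le V(P')$ whenever
$$\int_I Q\le\int_I Q'\quad\text{for every interval } I\subset[0,1]\text{ with an endpoint in }\mathcal A .$$
Let $p=|\mathcal A|\ge1$. We allow $p=\infty$, so every rule has anchors.

| Statistic | Anchors |
|---|---|
| Mean | any one point |
| Quantile $Q(\alpha)$ | $\alpha$ |
| Trimmed mean over ranks $[\alpha,\beta]$ | $\alpha$ |
| Minimum, or any increasing Schur-concave score | $0$ |
| $\int wQ$, with $w\ge0$ a sum of $p$ unimodal functions | the $p$ modes |

A monotone combination of statistics, such as an objective subject to threshold constraints, has the union of their anchors. The rule of [1] is the mean subject to $Q(1/(2M))\ge\mu_{\rm TH}$, and has $p=1$.

For $\tau\in(0,1/4]$, call $V$ *$\tau$-robust* if the following condition and its mirror image hold for all $s\in(0,1]$:
$$Q'\ge Q\text{ on }(\tau s,1)\ \text{ and }\ Q'\ge Q+s\text{ on }(\tau s,\tfrac12)\quad\Longrightarrow\quad V(P')\ge V(P).$$
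Means, trimmed means, interior quantiles and their finite monotone combinations are robust for some $\tau>0$.

The learner must name the unique best feasible arm $i^\star$, or report that no arm is feasible. We assume that one of these answers is correct for the instance under study. A policy is *$\delta$-PAC* if, on every instance on $[0,1]$, it stops with a false assertion with probability at most $\delta\le0.1$.

Complexity bounds are stated for instances supported in $[1/4,3/4]$. This margin can be arranged by rescaling the rewards.

Throughout, $C$ denotes absolute constants. The symbol $\lesssim$ hides a factor $C\ln^C(2/\eta)$ or $C\ln^C(2/\varepsilon)$, according to the precision parameter in use.

## III. Lower Bound

For $y\in[0,1]$, let $a=P((y-h,y])$ and $b=P((y,y+h])$. For $\eta\in(0,1]$, define
$$e_\eta(y)=\sup_{h\ge\eta}\Big[\frac\eta h\sqrt{ab}+\frac{\eta^2}{h^2}(a+b)\Big].\tag{1}$$

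This is the uncertainty in $F(y)$ after $\eta^{-2}$ samples. That budget resolves only $(h/\eta)^2$ attributes to accuracy $h$, and the bracket is the resulting error in splitting the mass $a+b$ at $y$. The function $e_\eta$ is nondecreasing in $\eta$. Taking $h=2$ shows that $e_\eta\ge\eta^2/4$.

Define
$$Y_\eta(u)=\inf\{y\in[0,1]:F(y)-e_\eta(y)\ge u\},\qquad Q^\uparrow_\eta(u)=\min\{1,\,Y_\eta(u)+\eta\},$$
with $\inf\emptyset=\infty$. The *optimistic law* $P^\uparrow(\eta)$ is the law of $Q_\eta^\uparrow$ at a uniform rank. The *pessimistic law* $P^\downarrow(\eta)$ is its mirror image: reflect $P$ by $x\mapsto1-x$, take the optimistic law, and reflect back.

A vector $(\eta_i)\in(0,1]^N$ is a *certificate* if $V(P_{i^\star}^\downarrow(\eta_{i^\star}))$ is finite and exceeds $V(P_i^\uparrow(\eta_i))$ for all $i\ne i^\star$. If no arm is feasible, we instead require $V(P_i^\uparrow(\eta_i))=-\infty$ for all $i$. The **hardness index** is
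$$H=\inf\Big\{\sum_i\eta_i^{-2}:(\eta_i)\text{ is a certificate}\Big\}.$$

**Theorem 1 (Lower bound).** *Let $V$ be any rule. Suppose a $\delta$-PAC policy stops within $n$ samples with probability at least $0.9$ on an instance with $2\le H<\infty$.*

*(a) If $M=\infty$, then $n\ge H/(C\ln^C(2H))$. The same holds for finite $M\ge100H^2$ when each arm's attributes are labelled in uniformly random order.*

*(b) If $M=\infty$ and $V$ is $\tau$-robust, then $n\ge H\ln(1/\delta)/(C\ln^C(2H/\tau))$.*

By Markov's inequality, the same bounds hold for the expected number of samples. The proof is in the appendix.

## IV. Our Algorithm: Screen and Thin

The policy screens attributes at increasing accuracy and keeps those near a target rank. When too many remain, it thins them at random. We describe the upper confidence bound for one arm. The lower bound is obtained by reflection.

### A. Sampling Criteria

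A *run* has precision $\varepsilon=2^{-m}$. For a large integer constant $C_0$, put
$$\lambda=C_0(m+1),\qquad h_l=2^{-l},\qquad B_l=\lambda^44^{m-l},$$
$$\psi_B(k)=\Big(k-3\sqrt{\lambda(\min\{k,B-k\}+\lambda^3)}\Big)_+\qquad(0\le k\le B).$$
The function $\psi_B$ is a lower confidence bound for a binomial mean.

A *level-$l$ cell* is a dyadic interval $[kh_l,(k+1)h_l)\subset[0,1)$. For a list $S$ of attributes, $c_S(x)$ counts the entries with mean at most $x$. A *node* is a triple $(J,S,\Gamma)$, and it represents the claim that $F(x)\ge\Gamma(c_S(x))$ for all $x\in J$.

**Algorithm 1: Tree$(u_1,u_2)$, for ranks $u_1<u_2$.**

1. The root has level $0$, interval $J=[0,1)$, a list of $B_0$ fresh attributes, and $\Gamma=\psi_{B_0}/B_0$.
2. At a node of level $l<m$, put $h=h_{l+1}$. Estimate each entry of $S$ from $32\lambda/h^2$ fresh samples.
3. For $J'=[s,t)\subset J$, let $A(J')$ count the estimates below $s-h/4$. Let $S(J')$ list the entries with estimates in $[s-h/4,\,t+h/4)$.
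4. A level-$(l+1)$ cell $J'\subset J$ is *critical* if, for some $u\in\{u_1,u_2\}$,
$$\Gamma(A(J'))<u\le\Gamma(A(J')+|S(J')|).$$
Every other such cell becomes a leaf, with list $S(J')$ and function $k\mapsto\Gamma(A(J')+k)$.
5. Each maximal interval $J'$ of critical cells becomes a child. Put $n=|S(J')|$ and $B=B_{l+1}$.
   - If $n\le B$, the child has list $S(J')$ and function $k\mapsto\Gamma(A(J')+k)$.
   - Otherwise, *thin*. The child's list consists of $B$ draws with replacement from $S(J')$, and its function is $k\mapsto\Gamma(A(J')+\frac nB\psi_B(k))$.
6. Children at level $m$ are not processed further, and are called *terminal*.

The leaves and terminal nodes partition $[0,1)$. Using each one's own list and function, define $\underline F(x)=\Gamma(c_S(x))$ on a leaf and $\underline F(x)=\Gamma(0)$ on a terminal node.

For $u_1\le v_1<v_2\le u_2$, let $\varphi(f)=(v_2-\max\{f,v_1\})_+$. Then $\int_{v_1}^{v_2}Q=\int_0^1\varphi(F)$, so we aim to compute
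$$Z(v_1,v_2)=\int_0^1\varphi(\underline F(x))\,dx.$$
Call a leaf *interior* if $u_1\le\Gamma(0)\le\Gamma(|S|)<u_2$. On all other leaves and on terminal nodes, $\varphi(\underline F)$ is a known constant. Lemma 6 samples the interior leaves and estimates all the values $Z(v_1,v_2)$ to within $\varepsilon(u_2-u_1)/4$.

**A run with $p<1/\varepsilon$.** For each anchor $\alpha$, cut $[0,1]$ into pieces at $\alpha$ and at the points $\alpha\pm2^{-r}$, $0\le r\le2m+3$. Build a tree for each piece $(u_1,u_2]$.

- For the pieces adjacent to $\alpha$, replace $\underline F$ by $\Gamma(0)$ on interior leaves. Then $Z$ is known exactly.
- For the other pieces, use the estimate of $Z$ plus $\varepsilon(u_2-u_1)/4$.

For an interval $I$ with endpoint $\alpha$, add these bounds over its intersections with the pieces and cap the sum at $|I|$. Call the result $\hat Z(I)$. The run returns
$$U=\sup\Big\{V(P'):\int_IQ'\le\hat Z(I)\text{ for all such }I\Big\}.$$
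For means, trimmed means and quantiles, one can substitute $\hat Z$ directly.

**A run with $p\ge1/\varepsilon$.** Build one tree in which every cell is a child by itself. Then $\underline F$ is known. Return $U=\sup\{V(P'):F'\ge\underline F\text{ on }[0,1)\}$.

### B. Stopping Criteria

Each arm works through phases $m=1,2,\dots$. Phase $m$ consists of $2\lceil4\ln(2Nm^2/\delta)\rceil+1$ independent runs. It outputs the median upper bound and the median lower bound. Let $[L_i,U_i]$ be the intersection of these intervals over the completed phases of arm $i$, starting from $[-\infty,\infty]$.

In each round, let $i_1$ and $i_2$ be the arms with the largest and second largest $U_i$. If $N=1$, put $U_{i_2}=-\infty$.

- If $U_{i_1}=-\infty$, report that no arm is feasible.
- If $L_{i_1}>U_{i_2}$, name $i_1$.
- Otherwise, advance each of these arms by one sample.

## V. Analytical Performance Guarantees

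**Theorem 2 (Upper bound).** *For every rule with $p\le\infty$ anchors and every $M\le\infty$, Screen and Thin is $\delta$-PAC. With probability at least $1-\delta$, it stops within*
$$C\,H\min\{p,\sqrt H\}\,\ln^C(2H)\,\ln(1/\delta)$$
*samples.*

The middle factor is necessary, even for a policy designed for the instance.

**Theorem 3.** *Let $M=\infty$, $p\ge1$ and $0<\Delta\le1/(8p)$. There are a rule with $p$ anchors and a one-arm instance with $\Delta^{-2}\le H\le16\Delta^{-2}$ on which every $\delta$-PAC policy takes at least $\frac1{32}pH\ln\frac1{2.4\delta}$ samples in expectation.*

Taking $\Delta=1/(8p)$ gives $\Omega(H^{3/2})$. The proofs are in the appendix.

The logarithmic powers are large and have not been optimized. We do not claim a matching lower bound for finite $M<100H^2$.

## VI. Worked Examples

**Regular instances.** Let the objective and the constrained statistic be fixed interior quantiles or trimmed means. Suppose each $P_i$ is supported on an interval and has a density between $1/c$ and $c$ there.

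Then $e_\eta\le3c\eta$, so passing to $P^\uparrow$ or $P^\downarrow$ moves both statistics by $O(\eta)$. Hence $H=O(H_{\rm id})$, where $H_{\rm id}$ is the gap index of [1], formed from the gaps of these two statistics. An arm with gap $\Delta$ costs $\tilde O(\Delta^{-2})$ individual samples, whatever $M$ is. With tolerances of order $\Delta$, the two-step bound of [6] is of order $\Delta^{-3}$ here.

**Gaps do not determine the cost.** Let $P$ have density $1$ on $[\frac12-D,\frac12+D]$, where $D\le1/8$. Split the remaining mass equally between the two endpoints. Require the median to be at least $\frac12-\Delta$, where $\Delta\le D/4$.

For $\eta\le D$, we have $e_\eta\asymp\eta/D$ within distance $D/2$ of the median. Thus $H\asymp(D\Delta)^{-2}$. With the gap and the local density fixed, the cost ranges from $\Delta^{-2}$ to $\Delta^{-4}$.

**The rule of [1].** Suppose an arm has margins $\Delta_j=\mu_j-\mu_{\rm TH}>0$, and let $\eta^{-2}=16\sum_j\Delta_j^{-2}$. Then $e_\eta(\mu_{\rm TH}+\eta)\le1/(9M)$, so $P^\downarrow(\eta)$ is feasible. Certifying feasibility therefore costs $\tilde O(\sum_j\Delta_j^{-2})$. Sampling all attributes together costs order $M\max_j\Delta_j^{-2}$.

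## APPENDIX

## PROOF OF LOWER BOUND

Let $D_n(P,P')$ be the largest total variation distance between the transcript laws under $P$ and $P'$, over adaptive randomized experiments with at most $n$ samples. It satisfies the triangle inequality. By Pinsker's inequality, moving every mean by at most $s$ costs at most $s\sqrt n/2$ in $D_n$.

We temporarily allow laws on $[0,\infty)$, with the convention that an attribute at $z$ has mean $\min\{z,1\}$. Write
$$\Delta_I(P,P')=\int_I\frac{(dP-dP')^2}{dP+dP'},\qquad \mathsf H^2(p,q)=\int(\sqrt p-\sqrt q)^2 .$$

**Lemma 1.** *Partition the line into intervals $I$ of length at most $h$. Suppose that $P(I)=P'(I)$ and $\Delta_I(P,P')\le\beta^2P(I)$ for each $I$. Then $D_n(P,P')\le2\beta h\sqrt n$.*

*Proof.* Let $P_s=(1-s)P+sP'$, and let $p_s$ be the corresponding transcript density. The experiment involves at most $n$ independent attributes. Let $T_j$ count the samples of attribute $j$.

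The density $p_s$ is a policy factor times one mixture likelihood per attribute. Hence $\partial_sp_s=\sum_jq_j$, where $q_j=\int p^{j,z}\,d(P'-P)(z)$ and $p^{j,z}$ is the transcript density with attribute $j$ fixed at $z$.

For $j\ne j'$, the same factorization shows that $q_jq_{j'}/p_s$ is an integral of probability densities against $(P'-P)^{\otimes2}$. It therefore integrates to zero.

Fix $j$ and an interval $I$ of positive mass. Put $R=P_s(\cdot\mid I)$, $f=d(P'-P)/dP_s$ and $\bar p=\int p^{j,z}dR$. Since $\int f\,dR=0$, Cauchy–Schwarz gives
$$\Big(\int fp^{j,z}dR\Big)^2=\Big(\int f\,(p^{j,z}-\bar p)\,dR\Big)^2\le4\bar p\int f^2\big(\sqrt{p^{j,z}}-\sqrt{\bar p}\big)^2dR.$$
For $z\in I$, convexity of relative entropy gives
$$\mathsf H^2(p^{j,z},\bar p)\le{\rm KL}(\bar p\,\|\,p^{j,z})\le\tfrac12h^2\,\mathbb E_s[T_j\mid\text{attribute }j\text{ lies in }I].$$
Also $\int f^2dR\le\beta^2/\min\{s,1-s\}$. Applying Cauchy–Schwarz across the intervals yields
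$$\int\frac{q_j^2}{p_s}\le\frac{2\beta^2h^2\,\mathbb E_sT_j}{\min\{s,1-s\}}.$$
By orthogonality, $\|\partial_sp_s\|_1\le\beta h\sqrt{2n/\min\{s,1-s\}}$. Integrate over $s$ and divide by two. ∎

Put $G_\eta(x)=\max\{0,\sup_{0\le y\le x-\eta}(F(y)-e_\eta(y))\}$. Any law on $[0,1]$ whose distribution function is at most $G_\eta$ on $[0,1)$ dominates $P^\uparrow(\eta)$. The next lemma shows that one alternative realizes the uncertainty (1) at all points at once.

**Lemma 2.** *For every $P$ and $\eta\in(0,1]$, there is a law $P_1$ on $[0,1]$ such that $F_1\le(G_\eta-\eta^2/4)_+$ on $[0,1)$ and $D_n(P,P_1)\lesssim\eta\sqrt n$ for all $n$.*

*Proof.*

**Step 1: rotating a window.** Fix a window $(s,t]$ of mass $g$ and an angle $\theta\le1/16$. For $x\in[s,t)$, put $a=F(x)-F(s)$ and $b=F(t)-F(x)$. The rotation replaces $F(x)$ by
$$F(s)+(\sqrt a\cos\theta-\sqrt b\sin\theta)_+^2$$
and keeps $F(t)$.

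If $a=g\sin^2\phi$, the new mass in $(s,x]$ is $g\sin^2((\phi-\theta)_+)$. In the variable $\phi\in[0,\pi/2]$, the old and new densities are $g\sin2\phi$ and $g\sin(2(\phi-\theta)_+)$. They differ by at most $2g\theta$. There is also a new atom of mass $g\sin^2\theta$ at $t$. By data processing,
$$\Delta_{(s,t]}\le g\theta^2+g\int_0^{\pi/2}\min\Big\{2\theta,\frac{4\theta^2}{\sin2\phi}\Big\}d\phi\le Cg\theta^2\ln\frac1\theta.\tag{2}$$

Let $\operatorname{loss}(a,b)$ be the decrease in $F(x)$. It equals $a$ if $\sqrt a\cos\theta\le\sqrt b\sin\theta$. Otherwise it equals $(a-b)\sin^2\theta+\sqrt{ab}\sin2\theta$. Differentiation shows that it is nondecreasing in $a$ and in $b$. In the second case $b\sin^2\theta\le\sqrt{ab}\sin\theta\cos\theta$, so in both cases
$$\operatorname{loss}(a,b)\ge\min\Big\{a,\ \tfrac14\big(\theta\sqrt{ab}+\theta^2(a+b)\big)\Big\}.\tag{3}$$
The new value at $x$ is thus nondecreasing in $F(s)$ and nonincreasing in $F(t)$. By the angle formula, it is also nondecreasing in $F(x)$.

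**Step 2: the construction.** Put
$$\kappa=\lceil\log_2(2/\eta^2)\rceil,\qquad s_l=2\cdot10^4\kappa^2\eta\,16^l,\qquad\theta_l=16^{-l}.$$
Let $\bar l$ be the least $l\ge0$ with $s_l\ge16$. Start from $F^{(0)}(x)=F(x-s_0)$.

At level $l=1,\dots,\bar l$, take two grids of windows of length $s_l$, offset by $s_l/2$. Rotate $F^{(l-1)}$ by $\theta_l$ in every window of the first grid to obtain $R_1$. Do the same to $F^{(l-1)}$ with the second grid to obtain $R_2$. Set $F^{(l)}=\min\{R_1,R_2\}$. Finally, shift the last law up by $\eta$ and clip it at $1$. This is $P_1$.

**Step 3: the cost.** The passage from $F^{(l-1)}$ to $R_1$ is covered by Lemma 1 and (2).

At the boundaries of the second grid, $R_2=F^{(l-1)}\ge R_1$. So replacing $R_1$ by the minimum inside a second-grid window $W$ preserves the mass of every second-grid window.

Increments of a minimum lie between the increments of the two functions. The replacement therefore has divergence at most $\Delta_W(R_1,R_2)$. Since $\Delta_W$ is within a factor two of a squared Hellinger distance, (2) bounds this by $C\theta_l^2\ln(1/\theta_l)$ times the mass of the two first-grid windows that meet $W$. That mass is at most the $R_1$-mass of $W$ together with its two neighbours.

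Make the replacements in three passes, treating every third window in each pass. Lemma 1 applies to each pass with $h=3s_l$. Since $\theta_ls_l=s_0\lesssim\eta$, summing over the levels and the two shifts gives $D_n(P,P_1)\lesssim\eta\sqrt n$.

**Step 4: a comparison.** Fix $x$ and $l\ge1$, and put $r=s_l/8$. Suppose $y\in[x-s_l/16,x]$ and $F^{(l-1)}(x)\le F(y)$.

One of the grids has a window $(s,t]$ with $s\le x-s_l/4$ and $t\ge x+s_l/4$. Earlier levels move mass upward by at most $s_l/15$ in total. Hence $F^{(l-1)}(s)\le F(y-r)$ and $F^{(l-1)}(t)\ge F(y+r)$. The monotonicity in Step 1 gives, with angle $\theta_l$,
$$F^{(l)}(x)\le F(y)-\operatorname{loss}\big(P((y-r,y]),\,P((y,y+r])\big).\tag{4}$$

**Step 5: domination.** Fix $x\in[0,1)$ and $u>0$ such that $F(y)-2e_\eta(y)<u$ for all $y\in[0,x]$. We show that $F^{(\bar l)}(x)<u$. Since $e_\eta\ge\eta^2/4$, this proves the lemma.

Suppose instead that $F^{(\bar l)}(x)\ge u$. Then $F^{(l)}(x)\ge u$ at every level. Call $l$ *clear* if $F^{(l)}(x)\le F(x-s_l/8)$. Level $0$ is clear. Let $l$ be the last clear level, and put $D=s_l/8$. Then $F(x-D)\ge u$, so $D\le x<1$ and $l<\bar l$.

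On $[x-D,x]$, the function $\Phi=F-u+\eta^2$ lies in $[\eta^2,2]$. Cut this interval into $\kappa$ blocks of length $3d$, where $d=D/(3\kappa)\ge48\kappa\eta$. On some block, $\Phi$ at most doubles from its initial value $\Phi_0$. That block, without its left endpoint, has mass at most $\Phi_0$.

For $h\le d/2$, the bracket in (1) is at most $3(\eta/h')P((y-h',y+h'])$, where $h'=2^k\eta\in[h,2h)$. There are at most $\kappa$ such values $h'$. Each of these expressions has average at most $6\eta\Phi_0/d$ over the middle third of the block. Hence there is a point $y$ in the block at which all brackets with $h\le d/2$ are at most $\Phi_0/8\le\Phi(y)/8$.

On the other hand, $\Phi(y)<2e_\eta(y)+\eta^2\le6e_\eta(y)$. So the bracket at $y$ exceeds $\Phi(y)/6$ for some $h\in(d/2,2]$.

Let $l'$ be the least level above $l$ with $s_{l'}/8\ge h$. Then $l'\le\bar l$ and $s_{l'}\le768\kappa h$, so $\theta_{l'}\ge24\eta/h$. Since $F^{(l'-1)}(x)\le F(x-D)\le F(y)$, inequality (4) applies at level $l'$.

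The second term of the minimum in (3) then exceeds $\Phi(y)>F(y)-u$. If the loss were that large, we would have $F^{(l')}(x)<u$. So the loss is at least the first term, and
$$F^{(l')}(x)\le F(y-s_{l'}/8)\le F(x-s_{l'}/8).$$
Thus $l'$ is clear, which is a contradiction. ∎

**Lemma 3.** *Let $V$ be $\tau$-robust and let $P$ be supported in $[1/4,3/4]$. For each $\eta\in(0,1]$ there is a law $P'$ with $V(P')\ge V(P^\uparrow(\eta))$ and the following property. For every experiment with a bounded number $T$ of samples, the transcript laws satisfy*
$${\rm KL}(\mathbb P_P\,\|\,\mathbb P_{P'})\le C\ln^C\!\big(2/(\eta\tau)\big)\,\eta^2\,\mathbb E_PT.$$

*Proof.* If $\eta>1/16$, take the point mass at $1$. The relative entropy is then at most $\mathbb E_PT/2$.

Otherwise, take $P_1$ from Lemma 2 at precision $2\eta$. Put $\gamma=\tau\eta^2$ and $P'=(1-\gamma)P_1+\gamma P$. Then $F'\le\max\{G_{2\eta},\gamma\}$ on $[0,1)$, so $Q'\ge Q^\uparrow_{2\eta}$ almost everywhere on $(\gamma,1)$.

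We have $e_\eta(7/8)\le64\eta^2\le1/4$. Hence $Y_\eta\le7/8$ and $Q_{2\eta}^\uparrow\ge Q_\eta^\uparrow+\eta$ on $(0,1/2)$. Robustness with $s=\eta$ gives the claim about $V$.

First consider an experiment that samples a single attribute, $t>0$ times in expectation under $P$. Choose $n_0$ with $D_{n_0}(P,P_1)\le0.4$ and $1/n_0\lesssim\eta^2$. Repeat the experiment on $k=\lfloor n_0/(10t)\rfloor$ fresh attributes. Under $P$, this exceeds $n_0$ samples with probability at most $0.1$. So the two product laws are within $1/2$ in total variation.

The Hellinger affinity of one copy therefore has $k$-th power at least $1/2$. It follows that $\mathsf H^2\le28t/n_0$ for one copy. This bound is trivial if $k=0$. By convexity it also holds with $P'$ in place of $P_1$.

The likelihood ratio of $P$ to $P'$ in this experiment is at most $1/\gamma$. Under that condition, ${\rm KL}\le(2+\ln(1/\gamma))\mathsf H^2$ [14, Lemma 5]. This proves the claim for one attribute.

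In a general experiment, the log-likelihood ratio is a sum over attributes. The expectation of its $j$-th term is the relative entropy of a one-attribute experiment, namely the one that simulates all other attributes under $P$. Sum over $j$. ∎

**Proof of Theorem 1.** Truncate the policy at $n$ samples. It gives the correct answer with probability at least $0.8$. Let $n_i$ be the expected number of samples of arm $i$, so that $\sum_in_i\le n$.

*(a)* Let $K=C'\ln^{C'}(2+n)$ for a large constant $C'$, and put $\eta_i=\min\{1,1/(K\sqrt{n_i})\}$. Suppose this is not a certificate. Then the answer becomes false after we replace at most two arms by their laws from Lemma 2, using the mirror image for $i^\star$.

Consider the event that the policy gives the original answer and takes at most $20n_i$ samples from each replaced arm $i$. On the original instance it has probability at least $0.7$. By Lemma 2 and the choice of $K$, each replacement changes this probability by at most $0.1$. This contradicts $\delta\le0.1$.

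So $(\eta_i)$ is a certificate. Since $P^\uparrow(1)$ is the point mass at $1$, only $i^\star$ can have $\eta_i=1$. Hence $H\le1+K^2n$, which proves the bound.

Now let $M\ge100H^2$ be finite. We may assume $K^2n<H$, so that $n\le H$ and $\eta_i^2\ge1/H$. For $n$ samples, random labelling differs from independent draws by at most $n^2/M\le0.01$ in total variation.

As the alternative, draw all $M$ means independently from $P_1$. By the Dvoretzky–Kiefer–Wolfowitz inequality [15], their empirical distribution function is within $\eta_i^2/4$ of $F_1$, except with probability $2e^{-M\eta_i^4/8}<0.01$. It also vanishes wherever $F_1$ does. So it is at most $G_{\eta_i}$ on $[0,1)$. The same contradiction follows, with total additional error at most $0.04$.

*(b)* Put $\Lambda=\ln(1/\delta)$, $K=C'\ln^{C'}((2+n/\Lambda)/\tau)$ and $\eta_i=\min\{1,\sqrt{\Lambda/n_i}/K\}$. If this is not a certificate, Lemma 3 gives an instance on which the answer is false and the relative entropy is at most $0.2\Lambda$. Data processing bounds the same quantity below by $0.8\Lambda-\ln2\ge0.4\Lambda$. So $(\eta_i)$ is a certificate, and $H\le1+K^2n/\Lambda$. ∎

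**Proof of Theorem 3.** Let $P$ be uniform on $[1/4,3/4]$. For $r\in[p]$, put $\alpha_r=r/(p+1)$ and $q_r=Q(\alpha_r)$. Declare a law feasible if its $\alpha_r$-quantile is at least $q_r-\Delta$ for every $r$, and let its value then be its mean.

Here $e_\eta\le6\eta$. Thus $\eta=\Delta/4$ is a certificate, whereas no $\eta>\Delta$ is. This gives the bounds on $H$.

The intervals $(q_r-2\Delta,q_r]$ are disjoint. Let $T_r$ count the samples of attributes whose means lie in the $r$-th interval. Moving those means to $q_r-2\Delta$ makes the arm infeasible.

Couple the two instances through the original means. The relative entropy of the transcripts is then at most $2\Delta^2\mathbb ET_r$. If the expected cost is finite, data processing bounds it below by ${\rm kl}(1-\delta,\delta)\ge\ln\frac1{2.4\delta}$ [16]. Sum over $r$. ∎

## PROOF OF UPPER BOUND

We first bound the size of a tree. At a node, let $k$ be the least integer with $\Gamma(k)\ge u$, if there is one. A cell $[s,t)$ is critical for $u$ exactly when $k\ge1$ and the $k$-th smallest estimate lies in $[s-h/4,t+h/4)$. So at most two cells are critical for $u$, and they are adjacent.

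Only the child containing them can have $u\in(\Gamma(0),\Gamma(|S|)]$, where $\Gamma$ and $S$ are now that child's own. Each level therefore has at most two nodes, of at most four cells each. A tree has at most $16m$ leaves and costs $\lesssim\varepsilon^{-2}$ samples. The full tree used when $p\ge1/\varepsilon$ costs $\lesssim\varepsilon^{-3}$.

Count the draw at the root as a thinning from $P$. Call a run *good* if the following hold for it and for its reflection.

- Every estimate in step 2 is within $h/4$ of its mean.
- At every thinning to $B$ entries, and for every interval $X$, we have $|\sqrt k-\sqrt{Bq}|\le\sqrt\lambda$. Here $k$ counts the draws with mean in $X$, and $q$ is the probability of such a draw.
- Every call to Lemma 4 succeeds.

For the second condition, Chernoff's bound gives $\mathbb P(|\sqrt k-\sqrt{Bq}|>\sqrt\lambda/2)\le2e^{-\lambda/4}$ for a fixed interval. To cover all intervals, represent the draws by uniform ranks and round the endpoints to multiples of $1/B$. Rounding changes $\sqrt{Bq}$ by at most $\sqrt2$.

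A run involves $(\lambda/\varepsilon)^{O(1)}$ events in all. For large $C_0$, it is therefore good with probability at least $7/8$.

**Lemma 4.** *Let $S$ be a nonempty list with means $\mu_j$, and put $\varepsilon'=\varepsilon/\lambda^5$. With $\lesssim\varepsilon^{-2}$ samples, one can estimate $|S|^{-1}\sum_j(y-\mu_j)_+$ to within $\varepsilon'$ for all $y\in[0,1]$. The failure probability is at most $(\lambda/\varepsilon)^{O(1)}e^{-\lambda}$.*

*Proof.* This is multilevel Monte Carlo [10]. Let $R=\lceil\log_2(4/\varepsilon')\rceil\le\lambda$. For one uniformly chosen entry, let $X_r$ be the average of $4^r$ samples, and put $X_0=0$. Then $\mathbb E(y-X_R)_+$ is within $2^{-R}\le\varepsilon'/4$ of the target.

This expectation telescopes into the differences $(y-X_r)_+-(y-X_{r-1})_+$, which have sub-Gaussian norm $O(2^{-r})$. Averaging $\lceil C\lambda^34^{-r}/\varepsilon'^2\rceil$ independent copies estimates the $r$-th term to within $\varepsilon'/(4\lambda)$, except with probability $2e^{-\lambda}$. Each difference is 1-Lipschitz in $y$, so a union bound over a grid of spacing $\varepsilon'/(8\lambda)$ finishes the proof. ∎

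We record some properties of $\psi_B$. It is convex and nondecreasing, with slope at most $1+1.5/\lambda$. For $k>4\lambda^2$, its slope is at least $1-1.5/\lambda$. A path in the tree has at most $m+1\le\lambda/10$ thinnings, so products of these slope bounds lie in $[0.85,1.2]$.

In a good run, let $k$ count the draws with mean at most a given point. Applying the second condition to both half-lines gives
$$0\le Bq-\psi_B(k)\le6\sqrt{\lambda(\min\{k,B-k\}+\lambda^3)}.\tag{5}$$

Give the root the *weight* $w=1/B_0$, and multiply the weight by $n/B\ge1$ at each later thinning.

**Lemma 5.** *In a good run, $\underline F\le F$. Moreover, $\underline F(x)\ge F(y)-e_\varepsilon(y)/2$ whenever $0\le y\le x-5\varepsilon$.*

*Proof.* For $x\in J'$ we have $c_S(x)=A(J')+c_{S(J')}(x)$. The left inequality in (5) then shows, by induction from the root, that $F(x)\ge\Gamma(c_S(x))$ at every node containing $x$. Hence $\underline F\le F$.

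For the second claim, follow the path to $x$. At each node on it, let $k$ be the argument passed to $\Gamma$ in the composition that defines $\underline F(x)$. Call $w\,(c_S(y)-k)_+$ the *deficit* of that node.

The deficit is zero at a leaf, because $y\le x$. It is zero at a terminal node, because every mean in its list exceeds $x-5\varepsilon$. Moving toward the root, a step without thinning does not increase the deficit.

A thinning multiplies the deficit by at most $1+1.5/\lambda$ and adds at most $w(Bq-\psi_B(c))$. Here $w$ is the weight after thinning, $q$ is the probability of drawing a mean at most $y$, and $c$ is the number of such draws. The root step converts the deficit into a bound on $F(y)-\underline F(x)$ in the same way.

It remains to bound the added term for a thinning at level $l$. The term is zero if $q=0$. Otherwise, the means being drawn lie in an interval of length $5h_l$ that contains $x$ and a point at most $y$. So they all lie in $(y-h,y+h]$, where $h=6h_l$. Let $a$ and $b$ be as in (1) for this $h$.

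For any interval $X$, each thinning increases the square root of the weighted count in $X$ by at most $\sqrt{\lambda w}$, because earlier weights are at most $w$. Screening does not increase it. The weighted count is therefore at most $2P(X)+\lambda^3w$. Applying this to $(y-h,y+h]$ and to its two halves gives
$$w\le\frac{4(a+b)}B,\qquad w\min\{c,B-c\}\le2\min\{a,b\}+\lambda^3w.$$
Since $B=\lambda^4h^2/(36\varepsilon^2)$, inequality (5) bounds the added term by
$$24\sqrt{\frac{\lambda ab}B}+\frac{36\lambda^2(a+b)}B\le C\lambda^{-3/2}e_\varepsilon(y).$$
There are at most $\lambda/10$ such terms, each amplified by at most $1.2$. For large $C_0$, their total is at most $e_\varepsilon(y)/2$. ∎

**Lemma 6.** *In a good run, one call to Lemma 4 per nonempty interior leaf determines all the values $Z(v_1,v_2)$ to within $\varepsilon(u_2-u_1)/4$.*

*Proof.* Consider an interior leaf $([s,t),S,\Gamma)$ with $n=|S|\ge1$. Let $\sigma$ be the largest increment of $\Gamma$ between consecutive integers. We claim that
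$$n\sigma\le\lambda^3(\Gamma(n)-\Gamma(0))\le\lambda^3(u_2-u_1).\tag{6}$$

This is immediate if $n\le\lambda^3$. Otherwise, the slope bounds give $\sigma\le1.2w$. Each thinning flattens at most $4\lambda^2$ entries, each of weight at most $w$. So
$$\Gamma(n)-\Gamma(0)\ge w(0.85n-0.4\lambda^3)\ge0.45wn,$$
and (6) follows.

On this leaf,
$$\varphi(\underline F)=(v_2-v_1)-(\Gamma(c_S)-v_1)_++(\Gamma(c_S)-v_2)_+ .$$
The function $\Gamma$ is convex and nondecreasing, as a composition of such functions. On the integers, $(\Gamma(k)-v)_+$ is therefore a known constant plus $\sum_j\gamma_j(k-j)_+$, with known $\gamma_j\ge0$ and $\sum_j\gamma_j\le\sigma$.

Since $c_S$ is nondecreasing,
$$\int_s^t(c_S-j)_+=\max_{y\in[s,t]}\int_y^t(c_S-j).$$
Lemma 4 estimates every integral $\int_y^tc_S$ to within $2n\varepsilon'$. The error on this leaf is thus at most $4n\sigma\varepsilon'$. By (6), the total over at most $16m$ leaves is at most $64m\lambda^{-2}\varepsilon(u_2-u_1)\le\varepsilon(u_2-u_1)/4$. ∎

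**Lemma 7.** *A run takes $\lesssim\min\{p,1/\varepsilon\}\,\varepsilon^{-2}$ samples. In a good run, $V(P)\le U$. If $P$ is also supported in $[1/4,3/4]$ and $64\varepsilon\le\eta\le1$, then $U\le V(P^\uparrow(\eta))$. The mirror statements hold for the lower confidence bound.*

*Proof.* The cost follows from the tree sizes and Lemma 4. Since $\underline F\le F$, Lemma 6 shows that $P$ satisfies the constraints defining $U$. So $V(P)\le U$.

On pieces adjacent to an anchor, the replacement lowers $\underline F$ by at most $\varepsilon^2/8\le e_\varepsilon(y)/2$. In every tree, then, $\underline F(x)\ge F(y)-e_\varepsilon(y)$ for $0\le y\le x-5\varepsilon$. Hence $\underline F(x)\ge u$ whenever $x>Y_\varepsilon(u)+5\varepsilon$. This settles the case of the full tree.

Now let $I$ have an anchor as an endpoint. The pieces that meet $I$ and are not adjacent to the anchor have total width at most $2|I|$. Also $Z(v_1,v_2)=\int_{v_1}^{v_2}|\{x:\underline F(x)<u\}|\,du$. Therefore
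$$\hat Z(I)\le\int_I\min\{1,Y_\varepsilon+5\varepsilon\}+\varepsilon|I|.$$

We claim that $\hat Z(I)\le\int_IQ_\eta^\uparrow$. The function $Q_\eta^\uparrow$ is at least the integrand above, and it exceeds the integrand by at least $2\varepsilon$ wherever $Y_\varepsilon\le7/8$. The claim follows if that happens on at least half of $I$.

Otherwise, note that $Y_\varepsilon(u)>7/8$ forces $u>1-e_\varepsilon(7/8)\ge1-64\varepsilon^2$. So $I\subset[1-128\varepsilon^2,1]$. Since $e_\eta\ge\eta^2/4>128\varepsilon^2$, we have $Q_\eta^\uparrow=1$ on $I$, and the cap $\hat Z(I)\le|I|$ gives the claim.

By the definition of anchors, every $P'$ in the supremum defining $U$ has $V(P')\le V(P^\uparrow(\eta))$. ∎

**Proof of Theorem 2.** By Hoeffding's inequality, most runs in phase $m$ of a given arm are good, except with probability $\delta/(2Nm^2)$. So with probability at least $1-\delta$, all the medians satisfy Lemma 7. On this event $L_i\le V(P_i)\le U_i$ at all times, and any answer is correct.

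Suppose $H<\infty$, and fix a certificate with $\sum_i\eta_i^{-2}\le2H$. Call arm $i$ *finished* once it has completed a phase with $64\varepsilon\le\eta_i$. By Lemma 7 and $N\le H$, this takes at most
$$n_i=C\,\eta_i^{-2}\min\{p,\sqrt H\}\ln^C(2H)\ln(1/\delta)$$
samples.

If no arm is feasible, a finished arm has $U_i=-\infty$. The policy then stops as soon as $i_1$ is finished.

Otherwise, let $\vartheta=V(P_{i^\star}^\downarrow(\eta_{i^\star}))$. We always have $U_{i^\star}\ge\vartheta$. A finished arm $i\ne i^\star$ has $U_i<\vartheta$, and a finished $i^\star$ has $L_{i^\star}\ge\vartheta$. So if the selected arms are all finished, then $i_1=i^\star$ and the policy stops.

Every round before stopping therefore advances an unfinished arm. The policy takes at most $2\sum_in_i$ samples, which is the stated bound. ∎
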